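# Polynomial-Time Learning of Perturbed Threshold, Piecewise Linear and Steep Sigmoidal Networks from High-Precision Samples

Claude

*Autonomous unpublished manuscript*

## Summary

We consider PAC learning a feedforward network with one real output from an iid sample of its values, under an arbitrary unknown distribution. We assume that the weights have been randomly perturbed and that the values are correct to polynomially many bits. For inputs of finite precision, we give a polynomial-time algorithm for (a) one hidden layer of threshold, ramp or ReLU units, and (b) any fixed number of layers of leaky ReLU units with a rational nonzero leak. In these cases the perturbation may be exponentially small.

One hidden layer of units $\tanh(\gamma z)$ is learned in polynomial time in two regimes: when inputs and hidden weights lie on a grid of polynomial size, and when $\gamma$ exceeds a polynomial in the problem parameters and the inverse size of the perturbation. No queries, margin assumptions or rank conditions are needed. The estimator is not itself a network of the given form.

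## 1 Introduction

The number of examples needed to learn a feedforward network with bounded weights has long been known to be polynomial. The time needed is a different matter. Under cryptographic assumptions, no efficient algorithm learns every one-hidden-layer network under every distribution [6, 11]. Known polynomial-time algorithms restrict the distribution [2, 7, 21], keep the units in a range where they are close to low-degree polynomials [8], or choose their own inputs [3].

Rao, Protopopescu and Qiao [18] studied networks

$$f_w(x)=\sum_{j=1}^{l}a_j\,\sigma(b_j^Tx+t_j),\qquad x\in[0,1]^d, \tag{1.1}$$

with all weights in $[-A,A]$. In their formulation the distribution $P_X$ is arbitrary and the sample consists of exact function values. They proposed embedding the networks in a vector space, and suggested that this would tie the computational problem to linear problems. Their vector operations act on weights rather than pointwise, so they do not give a linear space of functions. We show that exact values do carry a linear structure, over the rationals, and that it can be used to solve the computational problem.

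We treat the case in which the unknown function $f$ is itself a network. We receive iid points $X_1,\dots,X_n$ from $P_X$, together with the values $f(X_i)$ to $k$ bits. With probability at least $1-\delta$ we must output $h$ with

$$P_X\big[\,|h(X)-f(X)|>\epsilon\,\big]\le\epsilon. \tag{1.2}$$

If $|f|\le K$ and $h$ is clipped to $[-K,K]$, then under any cost with Lipschitz constant $L_\Theta$ the expected cost of $h$ exceeds that of $f$ by at most $L_\Theta(1+2K)\epsilon$.

As in smoothed analysis [20], some weights are random. We call a weight *$\rho$-smooth* if it has a density bounded by $1/\rho$. An example is an adversarial value plus a uniform perturbation from an interval of length $\rho$. We achieve (1.2), with polynomial sample size, precision $k$ and running time, in the following cases.

(i) **Threshold units** (Theorem 4.2). The inputs have $B$ bits per coordinate and the output weights are $\rho$-smooth. The hidden weights are arbitrary. The bounds are polynomial in $l,d,B,1/\epsilon$ and $\log(A/\rho\delta)$. Any depth is allowed if every unit has its own smooth weight to the output.

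(ii) **Piecewise linear units** (Theorem 4.3). The inputs have $B$ bits and all weights are $\rho$-smooth. The activation is fixed, and its pieces lie on distinct lines with rational coefficients. Either there is one hidden layer, or the depth is fixed and no slope is zero. The bounds have the same form as in (i).

(iii) **One hidden layer of units $\tanh(\gamma z)$** (Theorem 4.4). The output weights and biases are $\rho$-smooth. If inputs and hidden weights are multiples of $2^{-B}$, every $\gamma$ is allowed, with bounds that are also polynomial in $2^B,A,\gamma$ and $|\log\gamma|$. If $\gamma$ exceeds a polynomial in $l,d,\log A,1/\rho,1/\epsilon,1/\delta$, the inputs and hidden weights may be real.

Except in the last regime, we prove the stronger statement that the learner makes polynomially many mistakes on every sequence of inputs. The proofs rest on two properties.

(a) **Rational Vector Space Property.** The values of the network span a vector space of polynomial dimension over $\mathbb Q$. Lattice reduction finds their linear relations. This reveals the hidden state at each sample point, but only up to an unknown linear map.

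(b) **Convexity Property.** The unknown map need not be found. Consider the signed averages of sample points that give nonnegative mean to squares. They form a convex set that does not depend on the map. Maximizing a suitable linear function over this set evaluates the network, and that linear function can be learned.

Our work relates to earlier results as follows.

(a) We know of no earlier polynomial-time algorithm for the networks in (i)–(iii) that uses only random examples from an arbitrary distribution. Awasthi, Tang and Vijayaraghavan [2] learn perturbed one-hidden-layer ReLU networks under Gaussian inputs. Kocaoglu *et al.* [12] learn sparse polynomials with perturbed coefficients under the uniform distribution, in time exponential in the sparsity. In the other direction, Daniely, Srebro and Vardi [5] prove hardness for perturbed networks with an activation at the output node. Our output node is linear.

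(b) Song, Zadik and Bruna [19] used lattice reduction on high-precision values to learn a single periodic unit under Gaussian inputs.

(c) Property (a) is a real-valued form of the first step in the attack of Nguyen and Stern [16] on the hidden subset sum problem. Their second step recovers the hidden Boolean vectors from their span. Coron and Gini [4] do this in polynomial time by using quadratic relations, for random Boolean vectors. Under an arbitrary distribution the hidden units can be arbitrarily dependent, so we cannot use that step.

(d) The convex set in property (b) is an empirical version of the theta body of Gouveia, Parrilo and Thomas [9]. Semidefinite relaxations of *known* networks are used in verification [17]. The use of the ellipsoid method as an on-line learner is due to Maass and Turán [14].

Section 2 contains definitions and standard tools. The two properties are established in Sections 3.1 and 3.2. The algorithm and the learning theorems are in Section 4.

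## 2 Preliminaries

Throughout, $A\ge2$ and $0<\rho,\epsilon,\delta\le 1/2$. Smooth weights take values in $[-A,A]$ and are mutually independent. The learner knows the architecture and the size parameters. Let

$$\mathcal X_B=\{0,\,2^{-B},\,\dots,\,1-2^{-B}\}^d .$$

A *$k$-bit label* for $f$ at $x$ is any $y\in2^{-k}\mathbb Z$ with $|y-f(x)|\le2^{-k}$.

An *on-line learner* holds a hypothesis $h$. In each round it receives $x$, computes $h(x)$, and then receives a label $y$. The round is a *mistake* if $|h(x)-y|>\epsilon$. Our learners change state only after mistakes.

A *threshold circuit* of size $m$ is a list of functions $g_1,\dots,g_m:\mathcal X_B\to\{-1,1\}$, called gates. Here $g_1\equiv1$, and $g_2,\dots,g_{m_0}$ are the bits of $x$, with $m_0=dB+1$. Each later gate is a threshold function of earlier gates, with arbitrary real weights. We pass freely between the $\pm1$ and $0/1$ forms of a gate. Conjunctions are threshold functions.

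Given $v:\mathcal X_B\to\mathbb Z^N$, let $\mathcal V_j$ be the real vector space of functions on $\mathcal X_B$ that are polynomials of degree at most $j$ in the bits of $x$ and the coordinates of $v(x)$.

**Definition 2.1** Let $N,m,p,\kappa$ be positive integers. A function $f$ has *type* $(N,m,p,\kappa)$, with *coefficient vector* $\theta\in\mathbb R^N$, if $f=\theta^Tv$ for some $v:\mathcal X_B\to\mathbb Z^N$ with $\|v\|_\infty\le2^\kappa$, and there is a threshold circuit of size $m$ such that

(i) every gate belongs to $\mathcal V_p$;

(ii) $f=\sum_i\varphi_ig_i$ with $|\varphi_i|\le2^\kappa$.

The learner will know the type, but not $v$, $\theta$, $\varphi$ or the circuit. Put

$$H_0=2(N+1)2^N(N2^\kappa)^N,\qquad H=(N+2)2^\kappa H_0 .$$

We call $\theta$ *$k$-separated* if

$$|\theta^T\omega|>2^{-k}H\quad\text{for all }\omega\in\mathbb Z^N\text{ with }0<\|\omega\|_\infty\le H. \tag{2.1}$$

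Note that $\log H$ is polynomial in $N$ and $\kappa$, and that (2.1) persists when $k$ is increased.

We use four standard facts.

**(F1)** [13] Given a basis of an integer lattice of rank $r$, one can find in polynomial time a nonzero lattice vector at most $2^{(r-1)/2}$ times as long as the shortest.

**(F2)** [10, Chapters 3–4] Let $\mathcal K\subseteq\{\lambda\in[-R,R]^r:\sum_j\lambda_j=1\}$ be closed and convex. Suppose it contains the standard simplex and has a polynomial-time separation oracle. Then a rational point of $\mathcal K$ maximizing a given rational linear function to within $\xi$ can be found in time polynomial in the input length, $\log R$ and $\log(1/\xi)$.

**(F3)** [10, Section 3.2] The central-cut ellipsoid method starts from a ball of radius $R_1$ in $\mathbb R^r$ and maintains a rational centre $c$. A cut with rational normal $\nu\ne0$ discards the points $c'$ with $\nu^T(c'-c)<0$. Suppose no point of some ball of radius $R_2\le1$ inside the initial ball is ever discarded. Then the number of cuts and the bit length of the centres are polynomial in $r$, $\log R_1$ and $\log(1/R_2)$, and each update takes polynomial time.

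**(F4)** [15] Every non-input gate of a threshold circuit of size $m$ can be written as $g_i=\operatorname{sign}(z_i)$, where

$$z_i=\sum_{j<i}w_{ij}g_j,\qquad |z_i|\ge1,\qquad \sum_j|w_{ij}|\le U:=m^{m+1}.$$

This follows by applying Cramer's rule at a vertex of the polyhedron of weights that realize the gate with margin one on all sign vectors.

## 3 Two Properties of Perturbed Networks

### 3.1 Rational Vector Spaces

We first show that the labels determine the vectors $v(x)$ up to a linear map.

**Lemma 3.1** *Let $f=\theta^Tv$ be as in Definition 2.1, with $\theta$ $k$-separated. From $k$-bit labels at $x_1,\dots,x_r$ one can compute in polynomial time rational vectors $u_1,\dots,u_r$ such that $v(x_j)=Mu_j$ for all $j$, for one injective linear map $M$. Each $u_j$ has bit length polynomial in $N$ and $\kappa$.*

**Proof:** We process the points in order and maintain a maximal linearly independent subset of the $v(x_j)$. We take $u_j$ to be the coordinate vector of $v(x_j)$ in this basis. It therefore suffices to solve the following problem. The vectors $v(x_1),\dots,v(x_s)$ are independent, where $0\le s\le N$. We must decide whether $v(x_{s+1})$ lies in their span, and if so find the relation.

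Let $y_j$ be the labels, and consider the integer lattice of rank $s+1$ consisting of the vectors

$$\Big(c,\ 2^k\sum_jc_jy_j\Big),\qquad c\in\mathbb Z^{s+1}.$$

Suppose a relation exists. By Cramer's rule there is a nonzero integer $c$ with $\sum_j c_jv(x_j)=0$ and $\|c\|_\infty\le(N2^\kappa)^N$. Then $\sum_j c_jf(x_j)=0$, so the last coordinate of its lattice vector is at most $\|c\|_1$ in absolute value. The vector has length at most $2\|c\|_1$, and (F1) returns a nonzero vector of length at most $H_0$.

Conversely, take any nonzero lattice vector of length at most $H_0$, and put $\omega=\sum_j c_jv(x_j)$. Then $\|\omega\|_\infty\le(N+1)2^\kappa H_0\le H$, and

$$|\theta^T\omega|\le\Big|\sum_jc_jy_j\Big|+2^{-k}\|c\|_1\le2^{-k}(N+2)H_0\le2^{-k}H.$$

By (2.1), $\omega=0$. Independence gives $c_{s+1}\neq0$.

Thus (F1) returns a vector of length at most $H_0$ exactly when a relation exists, and in that case the vector gives the relation. □

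Since $M$ is injective, polynomials of degree at most $j$ in the bits and $u$ give the same functions on $\{x_1,\dots,x_r\}$ as polynomials of degree at most $j$ in the bits and $v$. Hence *the learner can compute the restrictions of $\mathcal V_p$ and $\mathcal V_{2p}$ to any labelled set of points.*

The next two lemmas show that perturbation produces separation.

**Lemma 3.2** *Let $Q\ge1$. Suppose $Q\theta_1,\dots,Q\theta_N$ are distinct multilinear monomials of degree at most $L$ in $\rho$-smooth weights. Then, with probability at least $1-\delta$, $\theta$ is $k$-separated for some*

$$k=O\big(\log Q+LN\log H+L\log(L/\rho\delta)\big).$$

**Proof:** Let $0<s\le1$. We claim that a nonzero multilinear polynomial $P$ with integer coefficients and degree at most $j$ satisfies

$$\Pr\big[\,|P|<s^j\,\big]\le2js/\rho.$$

If $P$ is constant then $|P|\ge1$, and the claim holds. Otherwise write $P=wP_1+P_0$, where $w$ is one of the weights, $P_0$ and $P_1$ do not involve $w$, and $P_1\ne0$. By induction, $|P_1|<s^{j-1}$ has probability at most $2(j-1)s/\rho$. When $|P_1|\ge s^{j-1}$, the event $|P|<s^j$ confines $w$ to an interval of length at most $2s$. This proves the claim.

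Apply the claim to $P=Q\theta^T\omega$ for each of the fewer than $(2H+1)^N$ vectors in (2.1), with $s=\delta\rho/(2L(2H+1)^N)$. Any $k$ with $2^{-k}H<s^L/Q$ then suffices. □

**Lemma 3.3** *Let $Z=2^{-2B}\mathbb Z\cap[-Ad,Ad]$, and let $\theta$ have the $N=l|Z|$ coordinates*

$$\theta_{j,z}=a_j\tanh(\gamma(z+t_j)),\qquad 1\le j\le l,\quad z\in Z,$$

*where the $a_j$ and $t_j$ are $\rho$-smooth. Then, with probability at least $1-\delta$, $\theta$ is $k$-separated for some $k$ polynomial in $N,\kappa,\gamma,|\log\gamma|$ and $\log(1/\rho\delta)$.*

**Proof:** Write $n_0=|Z|$. Fix an integer vector $\omega\ne0$ and a pair $(j,z_0)$ with $\omega_{j,z_0}\ne0$. Put $y=e^{2\gamma t_j}$ and $c_z=e^{-2\gamma z}$. Then

$$G:=\sum_z\omega_{j,z}\tanh(\gamma(z+t_j))=\sum_z\omega_{j,z}\frac{y-c_z}{y+c_z}=\frac{P(y)}{\prod_z(y+c_z)},$$

where $P$ is a polynomial of degree at most $n_0$.

Let $E=e^{2\gamma Ad}\max(1,2^{2B}/\gamma)$. Then $y$ and all $c_z$ lie in $[1/E,E]$, distinct $c_z$ differ by at least $1/E$, and $dy/dt_j\ge1/E$. In particular,

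$$|P(-c_{z_0})|=2c_{z_0}|\omega_{j,z_0}|\prod_{z\ne z_0}|c_z-c_{z_0}|\ge E^{-n_0}.$$

Let $0<s\le1$. Except with probability $2n_0Es/\rho$, the point $y$ is at distance at least $s$ from every complex root of $P$. In that case, comparing linear factors gives

$$|P(-c_{z_0})|\le(1+2E/s)^{n_0}|P(y)|,$$

and hence $|G|\ge(s/6E^3)^{n_0}$.

Now $\theta^T\omega$ equals $a_jG$ plus terms that do not involve $a_j$. Using the randomness of $a_j$, we obtain

$$\Pr\big[\,|\theta^T\omega|<s\,(s/6E^3)^{n_0}\,\big]\le4n_0Es/\rho .$$

Take $s=\delta\rho/(4n_0E(2H+1)^N)$ and a union bound over $\omega$. Since $Ad\,2^{2B}\le N$, the resulting $k$ is polynomial in the stated quantities. □

The separation event concerns $\theta$ alone. It therefore does not matter that $v$ and the circuit depend on the same random weights.

### 3.2 Convexity

A circuit computation maximizes a quadratic score in which earlier gates count much more than later ones. We show that it remains the maximizer, with a linear stability estimate, when signed averages are allowed to compete. Put $\Gamma=16U^2+1$ and

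$$K(x,x')=\Gamma^m\sum_{i=2}^{m_0}g_i(x)g_i(x').$$

This function involves only input bits, so it is known to the learner.

**Lemma 3.4** *For every threshold circuit of size $m$ there is a function $e:\mathcal X_B\to[0,mU\Gamma^m]$, quadratic in the gates, with the following property. Let $\Lambda$ be a linear functional on functions on $\mathcal X_B$ such that $\Lambda1=1$ and $\Lambda(\psi^2)\ge0$ for all $\psi$ in the span of the gates. Then for every $x$, the function $S_x=K(x,\cdot)+e$ satisfies*

$$S_x(x)-\Lambda S_x\ \ge\ 2\sum_{i=1}^m|\Lambda g_i-g_i(x)|. \tag{3.1}$$

**Proof:** Take $z_i$ from (F4), put $\mu_i=\Gamma^{m+1-i}$, and define

$$e=\sum_{i>m_0}\mu_i\,g_iz_i.$$

Since $g_iz_i=|z_i|\le U$, this has the stated range.

Fix $x$. Write $g_i^*=g_i(x)$, $z_i^*=z_i(x)$, $\Delta_i=g_i-g_i^*$ and $\chi_i=\Lambda(\Delta_i^2)\ge0$. Gates take the values $\pm1$, so $\Delta_i^2=-2g_i^*\Delta_i$. Hence

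$$\Lambda\Delta_i=-g_i^*\chi_i/2. \tag{3.2}$$

We have $\chi_1=0$. For an input bit, (3.2) gives

$$\Lambda(g_i^*g_i)-1=-\chi_i/2. \tag{3.3}$$

For $i>m_0$, put $\zeta=z_i-z_i^*=\sum_{j<i}w_{ij}\Delta_j$ and $s_i=\sum_{j<i}\chi_j$. Then

$$g_iz_i-g_i^*z_i^*=z_i^*\Delta_i+g_i^*\zeta+\Delta_i\zeta.$$

We bound the three terms in turn. By (3.2),

$$\Lambda(z_i^*\Delta_i)=-|z_i^*|\chi_i/2\le-\chi_i/2,\qquad |\Lambda\zeta|\le Us_i/2.$$

The form $(\psi,\psi')\mapsto\Lambda(\psi\psi')$ is positive semidefinite on the span of the gates. The Cauchy–Schwarz inequality therefore gives

$$\Lambda(\Delta_i\zeta)\le\frac{\chi_i}4+\Lambda(\zeta^2)\le\frac{\chi_i}4+\Big(\sum_{j<i}|w_{ij}|\sqrt{\chi_j}\Big)^2\le\frac{\chi_i}4+U^2s_i .$$

Altogether,

$$\Lambda(g_iz_i)-g_i^*z_i^*\le-\chi_i/4+2U^2s_i. \tag{3.4}$$

Add the relations (3.3) with weight $\Gamma^m\ge\mu_i$ and the inequalities (3.4) with weight $\mu_i$. Since $\sum_{i>j}\mu_i\le\mu_j/(\Gamma-1)$, we obtain

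$$\Lambda S_x-S_x(x)\le\sum_j\chi_j\Big(-\frac{\mu_j}4+2U^2\sum_{i>j}\mu_i\Big)\le-\sum_j\frac{\mu_j\chi_j}8\le-\sum_j\chi_j .$$

By (3.2), $\chi_j=2|\Lambda g_j-g_j(x)|$, which proves (3.1). □

The only unknown part of $S_x$ is $e$, and $e$ does not depend on $x$. If $\Lambda$ is supported on $r$ stored points, just $r$ real numbers remain to be learned.

## 4 Function Estimation

We first record the standard passage from mistake bounds to PAC learning [1].

**Lemma 4.1** *Suppose $2^{-k}\le\epsilon$ and an on-line learner makes at most $T$ mistakes on every sequence with $k$-bit labels for $f$. Then for every $P_X$, a sample of size*

$$n=(T+1)\,n_1,\qquad n_1=\big\lceil\epsilon^{-1}\ln((T+1)/\delta)\big\rceil,$$

*yields with probability at least $1-\delta$ a hypothesis $h$ with $P_X[\,|h-f|>2\epsilon\,]\le\epsilon$.*

**Proof:** Run the learner on the sample, and output the first hypothesis that survives $n_1$ consecutive rounds. At most $T+1$ hypotheses occur, so one of them does. Any point with $|h-f|>2\epsilon$ causes a mistake. Hence a hypothesis that violates the conclusion survives with probability at most $(1-\epsilon)^{n_1}\le\delta/(T+1)$. □

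We now give the general theorem.

**Theorem 4.1** *Let $D=(m+N)^{2p}$ and $R=(D\,2^{2p\kappa})^D$, and suppose $2^{-k}\le\epsilon/(4DR)$. There is a deterministic on-line learner with the following guarantee. If $f$ has type $(N,m,p,\kappa)$ with a $k$-separated coefficient vector, then on every sequence with $k$-bit labels the number of mistakes is at most a polynomial in $D,\kappa$ and $\log(1/\epsilon)$. Each round takes time polynomial in these quantities and $k$.*

**Proof:** Let $\mathrm{ev}_x$ denote evaluation at $x$, as a linear functional on $\mathcal V_{2p}$. This space is spanned by at most $D$ monomials. Each of them takes integer values bounded by $2^{2p\kappa}$.

*The state.* The learner stores labelled points $(x_1,y_1),\dots,(x_r,y_r)$ whose functionals $\mathrm{ev}_{x_j}$ are linearly independent. Thus $r\le D$. It also runs the ellipsoid method in $\mathbb R^r$, started from the ball of radius $R_1=DmU\Gamma^m+1$ about the origin. Let $c$ be the current centre.

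*The hypothesis.* If $r=0$, predict $0$. Otherwise let

$$\mathcal K=\Big\{\lambda\in[-R,R]^r:\ \sum_j\lambda_j=1,\quad\sum_j\lambda_j\psi(x_j)^2\ge0\ \text{ for all }\psi\in\mathcal V_p\Big\}.$$

This set contains the standard simplex. By Lemma 3.1, its last condition says that an explicitly known rational matrix of order at most $D$, depending linearly on $\lambda$, is positive semidefinite. So $\mathcal K$ has a polynomial-time separation oracle.

Given $x$, use (F2) to find $\lambda\in\mathcal K$ that maximizes

$$J_c(\lambda)=\sum_j\lambda_j\big(K(x,x_j)+c_j\big)$$

to within $\xi=\epsilon\,2^{-\kappa-1}$. Predict

$$h(x)=\sum_j\lambda_jy_j .$$

*The update.* After a mistake at $(x,y)$, apply Lemma 3.1 to $x_1,\dots,x_r,x$, and test whether $\mathrm{ev}_x$ lies in the span of the $\mathrm{ev}_{x_j}$.

(a) If it does not, store $(x,y)$ and restart the ellipsoid method in dimension $r+1$.

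(b) If it does, compute the unique $\lambda^*$ with $\mathrm{ev}_x=\sum_j\lambda_j^*\,\mathrm{ev}_{x_j}$, and make a cut with normal $\lambda^*-\lambda$.

*The mistake bound.* Case (a) occurs at most $D$ times. We bound the number of cuts made while the store is fixed. Let $e$ be as in Lemma 3.4, and put $c_j^*=e(x_j)$.

Consider a mistake of type (b). We first check that $\lambda^*\in\mathcal K$. Evaluating at the constant function gives $\sum_j\lambda_j^*=1$. For $\psi\in\mathcal V_p$ we have $\sum_j\lambda_j^*\psi(x_j)^2=\psi(x)^2\ge0$. Cramer's rule gives $|\lambda_j^*|\le R$. Hence

$$J_c(\lambda^*)-J_c(\lambda)\le\xi. \tag{4.1}$$

Define $\Lambda\psi=\sum_j\lambda_j\psi(x_j)$. The gates lie in $\mathcal V_p$, so $\Lambda$ satisfies the hypotheses of Lemma 3.4, and $S_x\in\mathcal V_{2p}$. Consequently

$$J_{c^*}(\lambda)=\Lambda S_x,\qquad J_{c^*}(\lambda^*)=S_x(x).$$

We have $|h(x)-\Lambda f|\le DR\,2^{-k}\le\epsilon/4$ and $|y-f(x)|\le\epsilon/4$. Since the round is a mistake,

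$$\frac\epsilon2<|\Lambda f-f(x)|\le2^\kappa\sum_i|\Lambda g_i-g_i(x)|,$$

where the second inequality uses part (ii) of Definition 2.1. Lemma 3.4 now gives

$$J_{c^*}(\lambda^*)-J_{c^*}(\lambda)>2\xi. \tag{4.2}$$

Subtracting (4.1) from (4.2), we find

$$(\lambda^*-\lambda)^T(c^*-c)>\xi.$$

In particular the normal is nonzero. Since $\|\lambda^*-\lambda\|_2\le2DR$, the cut discards no point of the ball of radius $R_2=\xi/(2DR)$ about $c^*$. This ball lies in the initial ball and does not depend on $x$.

By (F3), the number of cuts is polynomial in $D$, $\log R_1$ and $\log(1/R_2)$, and hence in $D,\kappa$ and $\log(1/\epsilon)$. The time bound follows from Lemma 3.1, (F2), (F3) and Gaussian elimination. □

We say that a random network is *learnable in time $\tau$* if the following holds for some learner and some $k\le\tau$. With probability at least $1-\delta$ over the weights, the learner makes at most $\tau$ mistakes on every sequence in $\mathcal X_B$ with $k$-bit labels, and takes time at most $\tau$ per round.

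By Lemma 4.1, after rescaling $\epsilon$ and $\delta$, such a network is PAC learnable in the sense of (1.2) under every distribution on $\mathcal X_B$. The time is polynomial in $\tau,1/\epsilon$ and $\log(1/\delta)$. The distribution may even depend on the perturbed weights.

We apply Theorem 4.1 first to threshold units.

**Theorem 4.2** *Let $g_1,\dots,g_m$ be any threshold circuit on $\mathcal X_B$, and let $f=\sum_{i>m_0}a_ig_i$ with $\rho$-smooth $a_i$. Then $f$ is learnable in time polynomial in $m$ and $\log(A/\rho\epsilon\delta)$.*

*In particular, the network (1.1) on $\mathcal X_B$ with $\sigma=\operatorname{sign}$, arbitrary real $b_j,t_j$ and $\rho$-smooth $a_j$ is learnable in time polynomial in $l,d,B$ and $\log(A/\rho\epsilon\delta)$.*

**Proof:** Take $v=(g_i)_{i>m_0}$, $\theta=(a_i)$, $p=1$ and $\kappa=\lceil\log_2A\rceil$. Apply Lemma 3.2 with $Q=L=1$, and then Theorem 4.1. For the second statement, with the convention $\operatorname{sign}(0)=1$, each hidden unit is a threshold function of the input bits. □

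Thus an arbitrary Boolean circuit becomes learnable once its output is given with an exponentially small random linear combination of its gates added to it.

Next we consider piecewise linear activations. Let consecutive intervals $I_1,\dots,I_q$ partition $\mathbb R$, and let $\sigma(z)=\alpha_rz+\beta_r$ on $I_r$. We call $\sigma$ *admissible* if the pairs $(\alpha_r,\beta_r)$ are rational and distinct. Examples are the ReLU, the ramp $\max(-1,\min(1,z))$, and the leaky ReLU with a rational leak.

In a network with $L$ hidden layers of $l$ units, each unit $\nu$ outputs $\sigma(z_\nu)$. Here $z_\nu$ is a weighted sum of the outputs of the previous layer, or of the inputs, plus a bias $t_\nu$. The network outputs a weighted sum of the last layer.

**Theorem 4.3** *Fix $L\ge1$ and an admissible $\sigma$. If $L\ge2$, assume that every slope $\alpha_r$ is nonzero. Then a network on $\mathcal X_B$ with $L$ hidden layers of $l$ units, all of whose weights and biases are $\rho$-smooth, is learnable in time polynomial in $l,d,B$ and $\log(A/\rho\epsilon\delta)$. The polynomial depends on $L$ and $\sigma$.*

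**Proof:** We verify Definition 2.1.

*The vector $v$.* Let $(\alpha_\nu(x),\beta_\nu(x))$ be the pair belonging to the interval that contains $z_\nu(x)$. Then unit $\nu$ outputs $\alpha_\nu z_\nu+\beta_\nu$.

Let $\pi$ be a path from a hidden unit $\nu=\nu(\pi)$ to the output. Let $w_\pi$ be the product of the weights along it, including the output weight. Let $P_\pi(x)$ be the product of the slopes $\alpha_{\nu'}(x)$ over the hidden units $\nu'$ of $\pi$ after $\nu$, an empty product being $1$. Expanding the network from the output backwards gives

$$f=\sum_\pi w_\pi\,[P_\pi\beta_\nu]+\sum_\pi w_\pi t_\nu\,[P_\pi\alpha_\nu]+\sum_{\pi:\ \nu\text{ in layer }1}\ \sum_{i=1}^dw_\pi b_{\nu i}\,[P_\pi\alpha_\nu x_i], \tag{4.3}$$

where the $b_{\nu i}$ are the first-layer weights.

The coefficients outside the brackets are distinct multilinear monomials of degree at most $L+1$ in the weights. The bracketed functions become integer-valued after multiplication by $Q=2^BQ_0^L$, where $Q_0$ is a common denominator of the $\alpha_r$ and $\beta_r$. Let $v$ list these multiples, and let $\theta$ list the monomials divided by $Q$. Then $f=\theta^Tv$ with $N\le(d+2)Ll^L$, and Lemma 3.2 applies.

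*The circuit.* Call $\mathbf 1[z_\nu\in I_r]$ a *piece indicator*. A *$j$-term* is a product of at most one input bit, in $0/1$ form, and at most one piece indicator from each of the layers $1,\dots,j$. The inputs are linear combinations of $0$-terms.

Suppose the outputs of layer $j-1$ are linear combinations of $(j-1)$-terms, and that these terms are already gates. Let $\nu$ be in layer $j$. Each indicator $\mathbf 1[z_\nu\in I_r\cup\dots\cup I_q]$ is a threshold function of the $(j-1)$-terms, and we add it as a gate. We then add the piece indicators and the $j$-terms, which are conjunctions of gates or their negations. The output of $\nu$ is

$$\sum_r\mathbf 1[z_\nu\in I_r]\,(\alpha_rz_\nu+\beta_r),$$

a linear combination of $j$-terms.

After $L$ steps we have a circuit of size polynomial in $l,d,B$, and $f$ lies in the span of its gates. The bound on the sum of the absolute values of the coefficients grows by a factor $O(Ald)$ per layer. So $\kappa=O(B+\log(Ald))$ suffices both for $v$ and for condition (ii).

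*The degree.* Fix a unit $\nu$ and a path $\pi$ from it to the output. Consider the triple

$$(P_\pi,\ P_\pi\alpha_\nu,\ P_\pi\beta_\nu).$$

Its last two entries are bracketed functions in (4.3). Its first entry is either $1$ or the bracketed function $P_{\pi'}\alpha_{\nu(\pi')}$, where $\pi'$ is $\pi$ with its first unit removed. So the triple is an affine function of $v$.

By hypothesis $P_\pi$ never vanishes. The triple therefore determines $(\alpha_\nu,\beta_\nu)$, and by admissibility it determines the interval containing $z_\nu$. The triple takes at most $q^L$ values, and any function on at most $q^L$ points of $\mathbb R^3$ is a polynomial of degree less than $q^L$. Hence every piece indicator lies in $\mathcal V_{q^L}$, and every gate lies in $\mathcal V_p$ with $p=Lq^L+1$.

This $p$ is a constant, so Theorem 4.1 gives the result. □

Finally we treat the networks with activation $\tanh(\gamma z)$ considered in [18].

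**Theorem 4.4** *Consider the network (1.1) with $\sigma(z)=\tanh(\gamma z)$, fixed $b_j\in[-A,A]^d$, and $\rho$-smooth $a_j$ and $t_j$.*

*(a) Suppose the entries of the $b_j$ are multiples of $2^{-B}$. Then for every $\gamma>0$ the network on $\mathcal X_B$ is learnable in time polynomial in $l,d,A,2^B,\gamma,|\log\gamma|$ and $\log(1/\rho\epsilon\delta)$.*

*(b) There is $\gamma_0$, polynomial in $l,d,\log A,1/\rho,1/\epsilon$ and $1/\delta$, such that the following holds for all $\gamma\ge\gamma_0$ and all real $b_j\in[-A,A]^d$. For every distribution $P_X$ on $[0,1]^d$ chosen independently of the smooth weights, (1.2) can be achieved with probability at least $1-\delta$ over the weights and the sample. The sample size, label precision and time are polynomial in $l,d,1/\epsilon$ and $\log(A/\rho\delta)$.*

**Proof:** (a) For $x\in\mathcal X_B$, each $b_j^Tx$ lies in the set $Z$ of Lemma 3.3. Put $v_{j,z}(x)=\mathbf 1[b_j^Tx=z]$. Then $f_w=\theta^Tv$, with $\theta$ as in that lemma.

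As non-input gates take

$$\mathbf 1[b_j^Tx\ge z]=\sum_{z'\ge z}v_{j,z'}(x).$$

These are threshold functions of the input bits, and they lie in $\mathcal V_1$. Each $v_{j,z}$ is a gate or a difference of two gates, so condition (ii) holds with $\kappa=O(\log(AN))$. Apply Lemma 3.3 and Theorem 4.1.

(b) Let $\bar x\in\mathcal X_B$ be $x$ rounded down, and put

$$f_0(\bar x)=\sum_ja_j\operatorname{sign}(b_j^T\bar x+t_j).$$

Let $n$ and $k$ be the sample size and precision that Theorem 4.2 and Lemma 4.1 require for $f_0$. Set $s=\rho\epsilon\delta^2/(2ln)$. Since $n$ is polynomial in $l,d,B,1/\epsilon$ and $\log(A/\rho\delta)$, we can choose $B=O(\log(ldA/\rho\epsilon\delta))$ so that $dA2^{-B}\le s$. Define

$$\gamma_0=\frac{\ln(2^{k+3}lA)}{2s}.$$

Call $x$ *bad* if $|b_j^Tx+t_j|\le s$ for some $j$. If $x$ is not bad, rounding changes none of the signs, and

$$|f_w(x)-f_0(\bar x)|\le2lA\,e^{-2\gamma s}\le2^{-k-2}.$$

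So a $(k+2)$-bit label for $f_w$ at $x$, rounded to the nearest multiple of $2^{-k}$, is a $k$-bit label for $f_0$ at $\bar x$.

The biases are smooth, so $P_X[\text{bad}]$ has expectation at most $2ls/\rho=\epsilon\delta^2/n$. By Markov's inequality, $P_X[\text{bad}]\le\epsilon\delta/n$ except with probability $\delta$. In that case the sample contains a bad point with probability at most $\delta$.

Run the learner for $f_0$ on the rounded sample. If no sample point is bad, the run coincides with one on valid labels for $f_0$. The separation event and Lemma 4.1 each fail with probability at most $\delta$. So with probability at least $1-4\delta$ the output $h$ satisfies

$$P_X\big[\,|h(\bar X)-f_w(X)|>3\epsilon\,\big]\le\epsilon+P_X[\text{bad}]\le2\epsilon.$$

Rescaling $\epsilon$ and $\delta$ completes the proof. □

**Remark:** Removing either the perturbation or the high precision would solve a long-standing open problem. A Boolean decision tree with $l$ leaves is a linear combination of $l$ threshold functions. Perturbing its coefficients by at most $\rho$ changes its values by at most $l\rho$. So a version of Theorem 4.2 without perturbation, or one tolerating adversarial label errors of order $l\rho$, would learn decision trees in polynomial time under every distribution.

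The slope condition in Theorem 4.3 cannot simply be dropped either. For $\sigma=\operatorname{sign}$ and $L=2$, the network can compute an intersection of halfspaces, and a small enough perturbation changes none of its hidden outputs. Learning such intersections is cryptographically hard [11].

**Remark:** We have not optimized the polynomials, and their degrees are large. The method does not cover $\tanh$ units with real hidden weights and moderate $\gamma$, whose values need not lie in a rational vector space of small dimension. Whether those networks can be learned in polynomial time from high-precision iid values remains open.
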